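# Linear hash functions that are optimal for phase error correction but not for privacy amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a linear hash function family extracts randomness at the optimal rate whenever its dual codes correct arbitrary phase errors at the optimal rate. The latter property is all that the Shor-Preskill argument requires. We show that the answer is no. Over $\mathbb F_2$, at every key rate in $(0,1)$, we construct families whose dual codes correct any given set of phase errors of size below the optimal exponent, with exponentially small average error probability. Yet for every seed their key is at constant distance from uniform on a classical $n$-bit source whose min-entropy exceeds the key length by $\Omega(n)$. At small rates, this min-entropy is an arbitrarily large multiple of the key length. Over $\mathbb F_p$ with $p$ odd, and at rates at least $1/p$, the classical eavesdropper needs only half of the leakage tolerated from Pauli channels. This follows from the exact thresholds of polynomial evaluation hashing of fixed degree, which we determine in every characteristic. Conversely, we prove that phase error correction implies security against arbitrary quantum side information at asymptotically the same leakage, provided that the key length is negligible compared with both the leakage and the logarithm of the inverse error probability.

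## I. Introduction

The security of privacy amplification by a linear hash function can be proved in two ways. A hashing lemma [3] applies to every eavesdropper who leaves enough min-entropy. The Shor-Preskill argument [2] applies to Pauli channels, and asks only that the dual code of the kernel correct the phase errors. Tsurumaru and Hayashi [1] showed that one condition, almost dual universality$_2$, suffices for both arguments, and they compared the resulting bounds.

Their comparison suggests a question about the conclusions themselves. Suppose that a family corrects *every* phase error distribution at the same rate as a dual universal$_2$ family. Must it also extract at the same rate? In other words, are Pauli channels the worst side information for a linear hash function family?

There is good evidence in favor. Cheraghchi [5] proved that a linear family extracts from affine sources if and only if its dual compresses affine sources without loss. Renes [6] and Tsurumaru [7] proved that privacy amplification is equivalent to error correction when the decoder receives quantum side information. A positive answer would reduce security against all quantum eavesdroppers to a classical coding property.

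We show that the answer is negative, even for a classical eavesdropper, and that the loss is linear in the block length. Our examples rest on one observation: a linear function can map a large algebraic variety into the squares or the cubes of a finite field. The main work is to show that no set of phase errors can exploit this structure. In odd characteristic, ordinary polynomial hashing is already an example. In characteristic two its two thresholds turn out to coincide, so qubits require a different construction. We also prove a positive result for short keys.

The remaining sections proceed as follows. Section II defines the two security measures and states the main theorem. Section III proves the positive result. Section IV determines the thresholds of polynomial hashing, and Section V gives the binary construction. Section VI adjusts the rates and completes the proof of the main theorem. Section VII discusses earlier work and the origin of our techniques. An algebraic lemma is proved in the Appendix.

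## II. Two measures of security for a linear family

### A. Phase errors and general side information

Let $p$ be a prime. All logarithms are to base $p$. We consider finite families $\mathcal F=\{f_r\}$ of surjective linear maps $\mathbb F_p^n\to\mathbb F_p^m$, with $m\ge1$ and a uniform seed $r$. We write $C_r=\operatorname{Ker}f_r$ and call $t=n-m$ the sacrifice length. When the input is an abstract vector space, phase errors and the $m$-dimensional code $C_r^\perp$ lie in its dual space.

**Definition 1.** For a nonempty set $S$ of phase errors and a uniform $y\in S$, let
$$
P_e(\mathcal F,S):=\Pr_{r,y}\big[(y+C_r^\perp)\cap S\ne\{y\}\big],
\qquad
\eta_{\mathcal F}(k):=\max_{|S|\le p^k}P_e(\mathcal F,S).
$$

Thus $\eta_{\mathcal F}(k)$ is small when the syndrome maps form a lossless condenser for entropy up to $k$. Nonuniform errors are covered by the following lemma.

**Lemma 1.** *Let $w$ be a nonnegative function on $S$, where $|S|\le p^k$. Order $S$ so that $w$ is nonincreasing. Let $\Lambda_r$ consist of the elements of $S$ that come first in their cosets of $C_r^\perp$. Then*
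$$
\mathrm E_r\,w(S\setminus\Lambda_r)\le\eta_{\mathcal F}(k)\,w(S).
$$

*Proof.* The function $w$ is a nonnegative combination of indicators of initial segments $S'$. Each element of $S'\setminus\Lambda_r$ shares its coset with an earlier element, which also lies in $S'$. Now apply Definition 1 to each $S'$. ∎

Suppose that the phase error of a Pauli channel lies in $S$ except with probability $\xi$. Decoding to $\Lambda_r$ then fails with average probability at most $\eta_{\mathcal F}(k)+\xi$. This decoding error probability is the only way in which the hash function enters the security proofs of [1, Sections VI and VII-A].

Next, consider a normalized classical-quantum state $\rho_{AE}=\sum_x|x\rangle\langle x|\otimes\rho_x$. We say that it has *leakage at most $d$* if $H_{\min}(A|E)\ge n-d$. This means that there is a state $\sigma$ with $\rho_x\le p^{d-n}\sigma$ for all $x$.

**Definition 2.** Let
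$$
d_1(r):=\|\rho_{f_r(A)E}-\rho_{\rm mix}\otimes\rho_E\|_1\in[0,2].
$$
We define $\delta_{\mathcal F}(d)$ as the supremum of $\mathrm E_r\,d_1(r)$ over states with leakage at most $d$.

The parameters $k$ and $d$ are on the same scale. Indeed, for a uniform input, a phase error uniform on $S$ gives the environment leakage $\log|S|$.

Our attacks are given by sets $T\subset\mathbb F_p^n$. The *source $T$* is the uniform distribution on $T$, and has leakage $n-\log|T|$. By linearity, the same leakage and the same $d_1(r)$ arise when $A$ is uniform and the eavesdropper holds the classical value $A-X$, with $X$ uniform on $T$ and independent of $A$.

### B. Main theorem

**Definition 3.** A sequence of families $\mathcal F_n$ with sacrifice lengths $t_n=\Omega(n)$ is *phase-optimal* if $\eta_{\mathcal F_n}(t_n-\gamma n)$ decreases exponentially in $n$ for every sufficiently small fixed $\gamma>0$.

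The threshold $t_n$ cannot be improved, because there are only $p^{t_n}$ syndromes. An $\varepsilon$-almost dual universal$_2$ family satisfies $\eta_{\mathcal F}(k)\le\varepsilon p^{k-t}$, so such families are phase-optimal when $\varepsilon$ is subexponential. The hashing lemma of [1], based on [4], shows that they also extract up to the threshold $t_n$. Phase-optimality alone does not have this consequence.

**Theorem 1.** *In each of the following cases there are, for all large $n$, families $\mathcal F_n$ over $\mathbb F_p$ and sources $T_n$ with these properties. The sequence $\mathcal F_n$ is phase-optimal, its key rate $m/n$ tends to $R$, and $\min_r d_1(r)\ge1-o(1)$ on $T_n$.*

1. *For $p=2$ and $0<R<1$, the leakage of $T_n$ is at most $t_n-c(R)n$, where $c(R)>0$. Moreover, $c(R)/R\to\infty$ as $R\to0$.*
2. *For odd $p$ and $1/p\le R<1$, the leakage of $T_n$ is at most $t_n/2+1$.*

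## III. A hashing lemma from phase error correction

We begin with a standard reduction to moments.

**Lemma 2.** *For a state with leakage at most $d$, there are a state $\sigma$ and Hermitian matrices $a_r(x)$ with the following properties. The matrix $a_r(x)$ depends on $x$ only through $f_r(x)$, its norm is at most $1$, and its mean over uniform $x$ is zero. With $F(x):=\mathrm E_r\,a_r(x)$, every integer $j\ge1$ satisfies*
$$
\Big(\tfrac12\mathrm E_r\,d_1(r)\Big)^{2j}\le p^d\,\mathrm E_x\operatorname{Tr}\sigma F(x)^{2j}. \tag{1}
$$

*Proof.* Let $M_{r,v}$ be the sign of $\sum_{x:f_r(x)=v}\rho_x-p^{-m}\rho_E$, and put
$$
a_r(x):=\tfrac12\Big(M_{r,f_r(x)}-p^{-m}\sum_vM_{r,v}\Big).
$$
Then $\frac12\mathrm E_r\,d_1(r)=\sum_x\operatorname{Tr}\rho_xF(x)$. By Jensen's inequality, the $2j$-th power of this number is at most $\sum_x\operatorname{Tr}\rho_xF(x)^{2j}$. Now use $\rho_x\le p^{d-n}\sigma$. ∎

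**Theorem 2.** *Suppose that $\eta_{\mathcal F}(k)\le\eta$, where $0<\eta\le1$, and that*
$$
j:=\Big\lfloor\frac{k}{m+\log\lceil1/\eta\rceil}\Big\rfloor\ge1 .
$$
*Then $\delta_{\mathcal F}(d)\le5\sqrt\eta\,p^{d/(2j)}$ for every $d\ge0$.*

*Proof.* We work with matrix-valued functions of $x$ and the inner product $\langle\phi,\psi\rangle=\mathrm E_x\operatorname{Tr}\phi(x)^\dagger\psi(x)$. The functions $a_r$ and $F$ of Lemma 2 act by left multiplication. The Fourier support of $a_r$ lies in $C_r^\perp\setminus\{0\}$.

First, suppose that $\phi$ and $\psi$ have Fourier support in a common set $S$ with $|S|\le p^k$. We claim that
$$
|\langle\phi,F\psi\rangle|\le2\sqrt\eta\,\|\phi\|\|\psi\|. \tag{2}
$$
Take both norms to be $1$, and apply Lemma 1 to $w(y)=\|\hat\phi(y)\|_2^2+\|\hat\psi(y)\|_2^2$. Write $\phi=\phi'+\phi''$ and $\psi=\psi'+\psi''$, where $\phi'$ and $\psi'$ contain the frequencies in $\Lambda_r$. No two elements of $\Lambda_r$ differ by a nonzero element of $C_r^\perp$, so $\langle\phi',a_r\psi'\rangle=0$. Hence
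$$
|\langle\phi,a_r\psi\rangle|\le\|\phi''\|+\|\psi''\|\le\sqrt{2w(S\setminus\Lambda_r)} .
$$
Since $w(S)=2$, averaging over $r$ gives (2).

Next, let $B=\lceil1/\eta\rceil$, and let $F'$ be the average of $a_r$ over $B$ independent seeds. Let $\psi$ be a unit vector with at most $p^k/(Bp^m)$ frequencies. Then $\psi$ and $F'\psi$ together have at most $p^k$ frequencies. Put $u^2=\mathrm E\|F'\psi\|^2$. By (2),
$$
\|F\psi\|^2=\mathrm E\langle F'\psi,F\psi\rangle\le2\sqrt\eta\,u .
$$
The variance of $F'\psi$ is at most $1/B\le\eta$. Thus $u^2\le2\sqrt\eta\,u+\eta$, which implies $u^2\le6\eta$.

Finally, let $\psi_0$ be the constant function $\sigma^{1/2}$, and let $\psi_i=F'_i\psi_{i-1}$ for independent copies $F'_i$ of $F'$. The function $\psi_i$ has at most $(Bp^m)^i$ frequencies. The preceding estimate therefore applies at each of the first $j$ steps, and
$$
\mathrm E_x\operatorname{Tr}\sigma F(x)^{2j}=\|F^j\psi_0\|^2=\|\mathrm E\psi_j\|^2\le(6\eta)^j .
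$$
Substituting this in (1) proves the theorem. ∎

**Corollary 1.** *Suppose that a sequence of families satisfies $\eta_{\mathcal F}(k)\le p^{-L}$, where $m=o(k)$ and $m=o(L)$. Then $\delta_{\mathcal F}((1-\gamma)k)\to0$ for every fixed $\gamma\in(0,1)$.*

*Proof.* By decreasing $L$, we may assume that it is an integer with $m=o(L)$ and $L=o(k)$. Then $j=(1-o(1))k/L$, and Theorem 2 gives the bound $5p^{-(\gamma-o(1))L/2}$. ∎

## IV. Thresholds of polynomial hashing

Let $q=p^s$ and $N\ge2$. The input is a polynomial $x\in\mathbb F_q[X]$ of degree less than $N$, and
$$
f_r(x):=x(r),\qquad r\in\mathbb F_q .
$$
Thus $n=Ns$ and $m=s$. We identify phase errors with $\mathbb F_q$-linear functionals $y$ through the pairing $\operatorname{tr}y(x)$, where $\operatorname{tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_p$. Then $C_r^\perp=\mathbb F_q\,\mathrm{ev}_r$, where $\mathrm{ev}_r$ is evaluation at $r$. Put
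$$
I:=\{1\le i<N:\ p\nmid i\},\qquad b:=|I|,\qquad j:=\lfloor N/2\rfloor .
$$

**Theorem 3.** *This family has the following properties.*

1. *Every nonempty $S$ satisfies $P_e(\mathcal F,S)\le12N^2|S|^{1/b}/q$.*
2. *Some $S$ with $|S|=pq^b$ satisfies $P_e(\mathcal F,S)=1$.*
3. *For every $d\ge0$, we have $\delta_{\mathcal F}(d)\le Np^{(d-js)/(2j)}$.*
4. *Some source with leakage at most $js+1$ satisfies $d_1(r)\ge1-1/q$ for every $r$.*

For fixed $N$ and growing $s$, the threshold is therefore $bs$ for phase errors, and $js$ for classical or quantum side information. For large $N$, these are approximately $(1-1/p)n$ and $n/2$.

*Proof of Item 1.* For a functional $y$ and $i\in I$, define a polynomial in a new variable $W$ by
$$
\varphi_{y,i}(W):=y\big((X-W)^i\big),
$$
where $y$ acts on the variable $X$. Its degree is less than $N$, and
$$
\varphi_{y+\lambda\mathrm{ev}_r,i}(W)=\varphi_{y,i}(W)+\lambda(r-W)^i . \tag{3}
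$$
Put $h=\lceil(2|S|)^{1/b}\rceil$ and $D=hbN$. Consider polynomials $Q(W,(Z_i)_{i\in I})$ with degree less than $D$ in $W$ and less than $h$ in each $Z_i$. They form a space of dimension $Dh^b\ge2D|S|$. For each $y$, the identity $Q(W,\varphi_y(W))=0$ imposes fewer than $2D$ linear conditions. Hence some $Q_0\ne0$ satisfies this identity for all $y\in S$.

Give a multi-index $\beta=(\beta_i)_{i\in I}$ the weight $\operatorname{wt}(\beta)=\sum_i i\beta_i$, and let $\partial^{(\beta)}$ be the Hasse derivative in the variables $Z_i$. Suppose that $Q$ involves at least one $Z_i$. We claim that among the $\beta\ne0$ with $\partial^{(\beta)}Q\ne0$, exactly one has the least weight.

By Lucas' theorem, $\partial^{(\beta)}Q\ne0$ if and only if the base-$p$ digits of $\beta$ are dominated by those of some exponent occurring in $Q$. A minimizer therefore has a single nonzero entry, of the form $\beta_i=p^a$. Its weight $ip^a$ determines both $i$ and $a$, since $p\nmid i$. This proves the claim.

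Let $Q_{u+1}$ be the derivative of $Q_u$ of least weight. This sequence ends with a nonzero polynomial in $W$ alone. Define the level of $y\in S$ as the least $u$ with $Q_{u+1}(W,\varphi_y)\ne0$.

Suppose that $y$ has level $u$, and that $y'=y+\lambda\mathrm{ev}_r\in S$ has level at least $u$, where $\lambda\ne0$. Then $Q_u$ vanishes at both $\varphi_y$ and $\varphi_{y'}$. Taylor's formula and (3) give
$$
\sum_{\beta\ne0}(\partial^{(\beta)}Q_u)(W,\varphi_y)\,\lambda^{|\beta|}(r-W)^{\operatorname{wt}(\beta)}=0 .
$$
Divide by $(r-W)$ raised to the least weight, and set $W=r$. By the claim, we obtain $Q_{u+1}(r,\varphi_y(r))=0$. For each $y$, this holds for fewer than $2D$ values of $r$.

In a coset containing at least two points of $S$, all but at most one of these points have a partner of at least their own level. This accounts for at least half of them. Therefore $P_e(\mathcal F,S)\le4D/q$, and $h\le3|S|^{1/b}$ gives Item 1.

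*Proof of Item 2.* Let $V=\{G^p-G:\deg G\le(N-1)/p\}$. This is an $\mathbb F_p$-subspace of size $q^{N-b}/p$. Its annihilator $S$ has size $pq^b$. It contains every $\mathrm{ev}_r$, because $\operatorname{tr}(G(r)^p-G(r))=0$. Thus every $y\in S$ collides with $y+\mathrm{ev}_r$.

*Proof of Item 3.* Expand $F^{2j}$ in (1) as an average over seeds $r_1,\dots,r_{2j}$. The values of a uniform $x$ at any $2j\le N$ distinct points are independent. A term therefore has mean zero if some seed occurs exactly once. Every remaining term has absolute value at most $1$ and involves at most $j$ distinct seeds. The fraction of such tuples is at most $(j^2/q)^j$, and Item 3 follows.

*Proof of Item 4.* For odd $p$, take the source of squares $T=\{G^2:\deg G\le(N-1)/2\}$, as in [8]. Its size is at least $q^{N-j}/2$, and every output is one of the $(q+1)/2$ squares of $\mathbb F_q$. For $p=2$ we have $b=j$, and we take $T=V$, on which every output has trace zero. ∎

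## V. A binary family

### A. Construction

For $p=2$ the two thresholds of Theorem 3 agree, because the source $\{G^2+G\}$ is a subspace. To obtain a gap, we move the polynomial $G$ from the source to the seed.

Let $q=2^s$ with $s\ge2$ even, and let $\kappa\ge1$. Denote by $\mathcal P_j$ the space of forms of degree $j$ in $Z_0,\dots,Z_\kappa$ over $\mathbb F_q$. Put
$$
J:=\kappa+4,\qquad e:=2J,\qquad N:=\dim\mathcal P_{3e}=\binom{7\kappa+24}{\kappa}.
$$
The input is an $\mathbb F_q$-linear functional $x$ on $\mathcal P_{3e}$. The seed is a nonzero $G\in\mathcal P_e$, and
$$
f_G(x):=x(G^3).
$$
Thus $n=Ns$ and $m=s$. Phase errors are forms $y\in\mathcal P_{3e}$, with characters $\chi_x(y)=(-1)^{\operatorname{tr}x(y)}$, and $C_G^\perp=\mathbb F_qG^3$.

**Theorem 4.** *This family satisfies $\eta_{\mathcal F}(n-8s)\le22q^{-1/2}$. On the other hand, there is a source of min-entropy $\kappa s$ on which $d_1(G)\ge1$ for every seed $G$.*

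The point is that the number $8$ does not depend on $\kappa$.

For the second assertion, let $T$ consist of the $q^\kappa$ evaluation functionals at the vectors $z\in\{1\}\times\mathbb F_q^\kappa$. The output $G(z)^3$ is a cube. Since $3$ divides $q-1$, there are $(q+2)/3$ cubes, so $d_1(G)\ge\frac43(1-1/q)\ge1$.

The rest of this section proves the first assertion. From now on, $G$ is uniform on all of $\mathcal P_e$. The value $G=0$ will always count as a collision, so including it can only increase the error probability.

### B. Eigenvalues

A *point* $z$ is a closed point of the projective space $\mathbb P^\kappa$ over $\mathbb F_q$. It is *rational* if it has degree one. For each point, fix a coordinate $Z_i$ that does not vanish there. The *jet* of $y\in\mathcal P_j$ at $z$ is the class of $y/Z_i^j$ in $\mathcal O_z/\mathfrak m_z^J$. The *value* $y(z)$ is its class in the residue field.

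We use Hermite interpolation in the following form. At distinct points of total degree $u$, the jets of a uniform form in $\mathcal P_j$ are independent and uniform if $j\ge uJ-1$. The same holds for the values if $j\ge u-1$. In particular, this applies to the jets of $G$ when $u\le2$. It applies to the jets of $y\in\mathcal P_{3e}$ when $u\le4$, and to its values when $u\le8$.

For a rational point $z$, let $V_z$ be the space of functionals that depend only on the jet at $z$. Distinct spaces $V_z$ intersect only in $0$. Let $\mathcal B$ be the set of nonzero functionals that depend only on the values at some points of total degree at most two. Define
$$
h_x:=\mathrm E_G\big[q\,1[x(G^3)=0]-1\big],\qquad
h_x^z:=\mathrm E_G\big[1[G(z)=0]\,(q\,1[x(G^3)=0]-1)\big].
$$
For rational $z$ we have $-1/q\le h_x^z\le1$. Unless stated otherwise, sums over $z$ run over the rational points.

Fix a basis $(E_i)$ of $\mathcal P_e$, and associate with $x$ the matrix $M_{ij}=x(E_iE_j^2)$. For $G=\sum_i g_iE_i$ we then have
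$$
x(G^3)=\sum_{i,j}M_{ij}g_ig_j^2 . \tag{4}
$$

**Lemma 3.** *If $\operatorname{rank}M\ge3$, then $|h_x|\le8q^{-1/2}$. If $\operatorname{rank}M\le2$, then $x$ depends only on the jets at some points of total degree at most two. If $M=0$, then $x=0$.*

This lemma is proved in the Appendix.

**Lemma 4.** *Every $x\ne0$ satisfies*
$$
h_x\le8q^{-1/2}+3\cdot1[x\in\mathcal B]+\sum_z1[x\in V_z]\,h_x^z . \tag{5}
$$

*Proof.* By Lemma 3, the right side of (4) is a nonzero cubic polynomial. It vanishes with probability at most $3/q$, so $h_x\le2$. This proves (5) for $x\in\mathcal B$.

Let $x\notin\mathcal B$. If $x$ does not depend only on jets at points of total degree at most two, then it lies in no $V_z$, and Lemma 3 gives (5). Otherwise write $x=\sum_{z\in\Sigma}x_z$, where $\Sigma$ has total degree at most two and each $x_z$ is a nonzero functional of the jet at $z$. Since $x\notin\mathcal B$, we can choose $z\in\Sigma$ such that $x_z$ does not vanish on the maximal ideal $\mathfrak m$ of $\mathcal O_z/\mathfrak m_z^J$.

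The group $1+\mathfrak m$ is a $2$-group, so cubing permutes it. Condition on a nonzero value $G(z)$, and on the jet at the other point of $\Sigma$ if there is one. The jet of $G^3$ at $z$ is then uniform on a coset of $\mathfrak m$, and $x(G^3)$ is uniform on $\mathbb F_q$. Thus only the event $G(z)=0$ contributes to $h_x$. There are three cases.

- If $\Sigma=\{z\}$ and $z$ is rational, then $x\in V_z$ and $h_x=h_x^z$.
- If $z$ has degree two, then $\Pr[G(z)=0]=q^{-2}$, so $h_x\le1/q$.
- If $\Sigma=\{z,z'\}$, then $x_{z'}(G^3)$ is independent of the jet at $z$. As a nonzero homogeneous cubic in $G$, it takes each value with probability at most $3/q$. Hence $h_x\le2/q$.

In the last two cases $x$ lies in none of the spaces $V_{z''}$, by interpolation. So (5) holds in every case. ∎

### C. Proof of the first assertion of Theorem 4

Let $g$ be the indicator of a nonempty set $S\subset\mathcal P_{3e}$ of density $\mu\le q^{-8}$. Expectations, inner products and norms refer to uniform $y$, and a bar denotes subtraction of the mean. Define operators
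$$
\mathsf K\phi(y):=\mathrm E_G\sum_{\lambda\ne0}\phi(y+\lambda G^3),\qquad
\mathsf K_z\phi(y):=\mathrm E_G\,1[G(z)=0]\sum_{\lambda\ne0}\phi(y+\lambda G^3).
$$
Their eigenvalues on $\chi_x$ are $h_x$ and $h_x^z$, respectively.

The number $\mathsf Kg(y)$ is the expected number of collisions of $y$. It need not be small, because an event $G(z)=0$ of probability $1/q$ can produce $q-1$ collisions at once. We shall subtract the contribution of these events.

*Step 1: the expected number of collisions.* Let $g_{\mathcal B}=\sum_{x\in\mathcal B}\hat g(x)\chi_x$. Write the values of $y$ at points of degree at most two as strings of bits. Each character occurring in $g_{\mathcal B}$ is a product of at most $2s$ of the corresponding signs. The bits involved in any four of these characters are jointly independent. Hence the second and fourth moments of $g_{\mathcal B}$ are the same as for fully independent signs.

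Bonami's lemma [17, Section 9.1] states that a polynomial $\phi$ of degree at most $a$ in independent uniform signs satisfies $\|\phi\|_4\le3^{a/2}\|\phi\|_2$. With Hölder's inequality, it gives
$$
\|g_{\mathcal B}\|_2^2=\langle g,g_{\mathcal B}\rangle\le\mu^{3/4}3^s\|g_{\mathcal B}\|_2 .
$$
Thus $\|g_{\mathcal B}\|_2^2\le9^s\mu^{3/2}\le\mu(9/16)^s\le\mu q^{-1/2}$.

Let $g_z$ be the conditional expectation of $g$ given the jet at $z$. It is the Fourier projection of $g$ onto $V_z$. Since $h_0=q-1$, Lemma 4 yields
$$
\langle g,\mathsf Kg\rangle\le q\mu^2+11\mu q^{-1/2}+\sum_z\langle\bar g_z,\mathsf K_z\bar g_z\rangle . \tag{6}
$$

*Step 2: heavy points.* Put $\tau=q^{-3/2}$. Call a rational point $z$ *heavy for $y$* if $g_z(y)>\tau$. Let $\ell(y)$ be the number of heavy points, and let $\theta=\mathrm E\ell$. Pairwise independence of the jets gives $\mathrm E\,\ell(\ell-1)\le\theta^2$. Therefore
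$$
\tau\theta\le\mathrm E[g\ell]\le\sqrt{\mu(\theta+\theta^2)},
$$
which implies $\theta\le\mu/(\tau^2-\mu)\le2\mu q^3$. Using also $\ell\le1+\ell(\ell-1)$, we obtain
$$
\mathrm E\,\ell(\ell-1)\le4\mu q^{-2},\qquad \mathrm E[g\ell]\le2\mu . \tag{7}
$$
Define
$$
v_z:=g\,1[g_z>\tau],\qquad u_z:=g_z\,1[g_z>\tau],\qquad w_z:=g_z-u_z .
$$
The function $u_z$ is the projection of $v_z$ onto $V_z$. By (7),
$$
\sum_z\|u_z\|_2^2\le\sum_z\|v_z\|_2^2=\sum_z\mathrm Eu_z\le2\mu . \tag{8}
$$

*Step 3: the light parts.* We claim that
$$
\Omega:=\sum_z\|\bar w_z\|_2^2\le4\mu/q . \tag{9}
$$
The functions $\bar w_z$ are four-wise independent, have mean zero, and are bounded by $\tau$ in absolute value. Hence $\mathrm E(\sum_z\bar w_z)^4\le3\Omega^2+\tau^2\Omega$. Since $u_zw_z=0$, we also have
$$
\langle g,\bar w_z\rangle=\langle g_z,\bar w_z\rangle=\|\bar w_z\|_2^2-\mathrm Eu_z\,\mathrm Ew_z .
$$
Sum over $z$, and use $\mathrm Ew_z\le\mu$, (8) and Hölder's inequality. This gives
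$$
\Omega-2\mu^2\le\mu^{3/4}(3\Omega^2+\tau^2\Omega)^{1/4}.
$$
If (9) failed, the left side would exceed $\Omega/2$, and we would have
$$
1<\frac{48\mu^3}{\Omega^2}+\frac{16\mu^3\tau^2}{\Omega^3}<3\mu q^2+\frac14<1 .
$$
This proves (9).

Now $\bar g_z=\bar u_z+\bar w_z$ and $\|\mathsf K_z\|\le1$. The Cauchy-Schwarz inequality, (8) and (9) give
$$
\sum_z\big(\langle\bar g_z,\mathsf K_z\bar g_z\rangle-\langle\bar u_z,\mathsf K_z\bar u_z\rangle\big)
\le2\sqrt{2\mu\Omega}+\Omega\le6\mu q^{-1/2}+4\mu/q . \tag{10}
$$

*Step 4: subtracting the rare seeds.* Let $\pi(y)$ be the probability over $G$ that $y+\lambda G^3\in S$ for some $\lambda\ne0$. For every $y$,
$$
\pi(y)\le\mathsf Kg(y)-\sum_{z\text{ heavy for }y}\mathsf K_zg(y)+\frac{\ell(y)}q+\ell(y)(\ell(y)-1). \tag{11}
$$
For $\ell=0$, this is the union bound. For $\ell=1$, we pay $1/q$ for the event $G(z)=0$ and apply the union bound outside it. For $\ell\ge2$, use $\mathsf K_zg\le\mathsf Kg$ at one heavy point and $\mathsf K_zg\le1$ at the others. The right side is then at least $(\ell-1)^2\ge1$.

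The operator $\mathsf K_z$ preserves nonnegativity, and $g\ge v_z\ge0$. Its eigenvalues are at least $-1/q$, and $\bar u_z$ is the part of $v_z$ with frequencies in $V_z\setminus\{0\}$. Hence
$$
\langle v_z,\mathsf K_zg\rangle\ge\langle v_z,\mathsf K_zv_z\rangle
\ge\langle\bar u_z,\mathsf K_z\bar u_z\rangle-\|v_z\|_2^2/q . \tag{12}
$$
Multiply (11) by $g(y)$ and average. By (7), (8) and (12),
$$
\mu P_e(\mathcal F,S)\le\langle g,\mathsf Kg\rangle-\sum_z\langle\bar u_z,\mathsf K_z\bar u_z\rangle+4\mu/q+4\mu/q^2 .
$$
Finally, (6) and (10) give
$$
P_e(\mathcal F,S)\le17q^{-1/2}+8q^{-1}+4q^{-2}+q^{-7}\le22q^{-1/2},
$$
since $q\ge4$. ∎

## VI. Phase-optimal families

To reach a prescribed rate, we enlarge each dual code by a universal$_2$ extended code family in the sense of [1].

**Lemma 5.** *Let $\mathcal F$ have input length $n_0$ and output length $m_0$. Let $n\ge n_0$ and $1\le t\le n-m_0$. Define a family $\mathcal F'$ on $\mathbb F_p^n$ by choosing its dual code uniformly among the $(n-t)$-dimensional spaces containing $C_r^\perp\times\{0\}$. Then*
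$$
\eta_{\mathcal F'}(k)\le\eta_{\mathcal F}(k)+p^{k-t}.
$$
*For every source $T$ of $\mathcal F$, the source $T\times\mathbb F_p^{n-n_0}$ has the same leakage. On this source, each member of $\mathcal F'$ has at least the distance $d_1$ of the member of $\mathcal F$ that it extends.*

*Proof.* A collision through $C_r^\perp\times\{0\}$ occurs within a slice of $S$ on which the last $n-n_0$ coordinates are fixed. Each slice has at most $p^k$ points, so these collisions contribute at most $\eta_{\mathcal F}(k)$. A vector outside $C_r^\perp\times\{0\}$ belongs to the enlarged code with probability
$$
\frac{p^{n-t-m_0}-1}{p^{n-m_0}-1}\le p^{-t}.
$$
A union bound over $S$ proves the inequality. The old key is a surjective linear function of the new key, which proves the last assertion. ∎

*Proof of Theorem 1.* For $p=2$, let $\kappa\ge9$ be the least integer with $N=\binom{7\kappa+24}{\kappa}\ge8/R$. Let $s$ be the largest even integer not exceeding $(1-R)n/(N-8)$, and put $t_n=(N-8)s$. The choice of $N$ ensures $Ns\le n$. Apply Lemma 5 to the family of Theorem 4. The key rate tends to $R$, and
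$$
\eta_{\mathcal F_n}(t_n-\gamma n)\le22\cdot2^{-s/2}+2^{-\gamma n}.
$$
Since $s=\Theta(n)$, the sequence is phase-optimal.

The source has leakage $(N-\kappa)s=t_n-(\kappa-8)s$. We may therefore take
$$
c(R)=\frac{(1-R)(\kappa-8)}{2(N-8)} .
$$
The ratio of consecutive values of $\binom{7\kappa+24}{\kappa}$ is bounded. Thus $N=O(1/R)$ and $\kappa\to\infty$ as $R\to0$, so that $c(R)/R\to\infty$.

For odd $p$, use Theorem 3 with $N=p$, for which $b=p-1$ and $j=(p-1)/2$. Put $s=\lfloor(1-R)n/(p-1)\rfloor$ and $t_n=(p-1)s$. The condition $R\ge1/p$ ensures $Ns\le n$. Lemma 5 gives
$$
\eta_{\mathcal F_n}(t_n-\gamma n)\le12p^2\,p^{-\gamma n/(p-1)}+p^{-\gamma n},
$$
and the source of squares has leakage at most $js+1=t_n/2+1$. ∎

## VII. Relation with existing results

### A. Duality theorems

For a subspace $V$, the number $P_e(\mathcal F,V^\perp)$ equals the probability that $f_r$ is not surjective on $V$. This is Cheraghchi's duality [5]. It shows that the families of Theorem 1 extract from affine sources at the optimal rate. Theorem 1 shows that the implication from lossless condensers to extractors fails for general sources, with an entropy gap linear in $n$.

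There is no conflict with the equivalences of Renes [6] and Tsurumaru [7]. Their decoder holds a system that purifies the state, whereas the decoder of Lemma 1 sees only the syndrome. Our theorem shows that this quantum side information cannot be omitted when the equivalence is used to certify a hash function family.

The opposite implication was already known to fail. Gavinsky et al. [10] gave a linear family that withstands classical leakage of order $\sqrt n$, but not the state $n^{-1/2}\sum_i(-1)^{x_i}|i\rangle$. This is the state of the environment after one phase flip at a random position. Together with Theorem 1, this shows that security against classical side information and security against Pauli channels are incomparable.

For short outputs, König and Terhal and Berta et al. [11] derive quantum security from classical extraction. Theorem 2 is a counterpart whose hypothesis is phase error correction.

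### B. Techniques

For one-bit binary outputs, Definition 1 is small-set expansion of a Cayley graph. The noisy hypercube and the short code [13] are small-set expanders with many large eigenvalues. They are the closest binary precedents known to us, but they have only $2^{o(n)}$ such eigenvalues. The powering argument in Theorem 2 follows the idea by which Arora, Barak and Steurer [12] bound the number of large eigenvalues. We combine it with Maurey's sampling method.

The matrix tests of Lemma 2 are standard. See [11], and the recent correspondence between quantum-proof extractors and matrix samplers [14]. Item 3 of Theorem 3 is the usual moment calculation for limited independence [15].

Sources of perfect powers were used by Guruswami, Umans and Vadhan [8] to limit Reed-Solomon condensers. The interpolation and repeated differentiation in Section IV come from Kalev and Ta-Shma [9]. In characteristic at least $N$, Item 1 of Theorem 3 is essentially a case of their theorem on multiplicity codes. Our addition there is the choice of weights prime to $p$, which gives the exact threshold in every characteristic. The separation of heavy and light restrictions in Section V is in the spirit of global hypercontractivity [18].

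## VIII. Conclusion

We have shown that correcting arbitrary phase errors at the optimal rate does not make a linear family an optimal extractor. Dual universality$_2$ therefore provides strictly more than the Shor-Preskill argument uses. For sufficiently short keys and small error probabilities, phase error correction does give security against general side information.

The separation has limits. Our sources are not independent and identically distributed, and they violate strong security without being shown to leak a linear number of key bits. The binary constant $c(R)$ is very small. We do not know whether the factor $1/2$ in Theorem 1 can be reduced, or whether a phase-optimal family can fail at leakage that is an arbitrarily small fraction of its sacrifice length.

## Appendix: Proof of Lemma 3

*Rank at least three.* We have $h_x=\sum_{\lambda\ne0}\mathrm E_G(-1)^{\operatorname{tr}\lambda x(G^3)}$. Fix $\lambda\ne0$. Squaring the expectation and expanding $(G+H)^3$ gives
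$$
\big|\mathrm E_G(-1)^{\operatorname{tr}\lambda x(G^3)}\big|^2
\le\Pr_H\big[\operatorname{tr}\lambda x(GH^2+G^2H)=0\text{ for all }G\big].
$$
Write $H=\sum_j\alpha_jE_j$, and take $G=cE_i$ for arbitrary $c\in\mathbb F_q$. Since $\operatorname{tr}a=\operatorname{tr}a^2$, the event implies
$$
\lambda\sum_jM_{ij}^2\alpha_j^4=\sum_jM_{ji}\alpha_j\qquad\text{for every }i .
$$
The matrix $(M_{ij}^2)$ has an invertible $3\times3$ submatrix. Fix all coordinates of $H$ outside its three columns. The equations then express the fourth power of each remaining coordinate as an affine function of these three coordinates.

Consequently, the monomials of individual degree less than four span all functions on the solution set. There are thus at most $64$ solutions, and the probability is at most $64q^{-3}$. Taking square roots and summing over $\lambda$ gives $|h_x|\le8q^{-1/2}$.

*Rank at most two.* The set
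$$
U:=\{H\in\mathcal P_e:\ x(GH^2)=0\text{ for all }G\in\mathcal P_e\}
$$
is an $\mathbb F_q$-subspace of codimension $\operatorname{rank}M\le2$.

We use the following case of Macaulay's bound and Gotzmann's persistence theorem [16, Sections 4.2 and 4.3], which holds over every field. If $U'\subset\mathcal P_j$ has codimension $c\le j$, then $\mathcal P_1U'$ has codimension at most $c$ in $\mathcal P_{j+1}$. If equality holds, then $\mathcal P_iU'$ has codimension $c$ in $\mathcal P_{j+i}$ for every $i\ge0$.

The codimensions of $U$, $\mathcal P_1U$, $\mathcal P_2U$ and $\mathcal P_3U$ are nonincreasing and lie in $\{0,1,2\}$. Two consecutive ones therefore agree. Hence the ideal generated by $U$ has constant codimension $c\le2$ in all degrees from $e+2$ on. It defines a possibly empty subscheme $\Gamma$ of length $c$. The ideal $I(\Gamma)$ also has codimension $c$ in these degrees, so
$$
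I(\Gamma)_j=\mathcal P_{j-e}U\qquad(j\ge e+2). \tag{13}
$$

Let $y\in\mathcal P_{3e}$ have zero jet at every point of $\Gamma$. It suffices to show that $x(y)=0$. Since $\mathbb F_q$ is perfect of characteristic two, we can write
$$
y=\sum_{A\subset\{0,\dots,\kappa\}}Z^AH_A^2,\qquad Z^A:=\prod_{i\in A}Z_i ,
$$
where every nonzero $H_A$ is a form of degree $(3e-|A|)/2\ge e+2$. Derivatives annihilate squares, so
$$
H_A^2=\Big(\prod_{i\in A}\partial_i\prod_{i\notin A}(1+Z_i\partial_i)\Big)y .
$$
Each of the $\kappa+1$ factors lowers the order of vanishing by at most one. Thus $H_A^2$ vanishes to order at least $J-\kappa-1=3$ at each geometric point of $\Gamma$, and $H_A$ vanishes there to order at least two. Since $\Gamma$ has length at most two, $H_A\in I(\Gamma)$.

By (13), we can write $H_A=\sum_aP_aH_a'$ with $H_a'\in U$. Then
$$
x(Z^AH_A^2)=\sum_ax\big((Z^AP_a^2)\,(H_a')^2\big)=0,
$$
because $Z^AP_a^2\in\mathcal P_e$. Hence $x(y)=0$.

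Finally, if $M=0$, then $U=\mathcal P_e$ and $\Gamma$ is empty, so $x=0$. ∎
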